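# When Restricted Least Squares Is Restricted Maximum Likelihood: Convex Models for Poisson, Gamma, and Wishart Means

Claude

*Autonomous unpublished manuscript*

Under order restrictions, a weighted least squares projection also gives the maximum likelihood estimate. We determine all convex restrictions on the means that have this property. The data are independent Wishart matrices, or independent scalars from a natural exponential family whose variance function has nonvanishing derivative, and the weights are proportional to the sample sizes. The admissible models lie in translates of Jordan algebras and are cut out by three kinds of inequalities. For each of them the estimate is found by an isotonic regression of eigenvalues. Every other convex model contains a point at which least squares has strictly larger asymptotic mean squared error than maximum likelihood. When the restriction is a cone, the binomial family is covered as well.

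KEY WORDS: Convex cones; Projections; Restricted maximum likelihood; Isotonic regression; Covariance matrices; Jordan algebras.

## 1. INTRODUCTION

Dykstra (1983) gave an algorithm for the least squares projection onto an intersection of convex cones. He added, in his (3.9) and (3.10), that the same projection can solve likelihood problems built from an appropriate convex function $\Phi$, provided that the derivative $\phi$ carries the cone into itself. That proviso cannot be the whole condition. The cone of concave sequences, which is his first example, satisfies it for the Poisson family, and yet the conclusion fails there (Section 4.1). We ask for which restrictions the conclusion is true.

Two classical sources of examples are known. The first is order restrictions on scalar means (Brunk 1955; Barlow and Brunk 1972; Barlow et al. 1972, Theorem 1.10). The second is linear covariance models that are closed under squaring, that is, Jordan algebras (Seely 1971; Jensen 1988). Among *linear* covariance models, Szatrowski (1980) showed that this structure is also necessary for an explicit estimate; Zwiernik (2023, Section 8) gives a recent account. Clipping the eigenvalues of a sample covariance matrix is a further known case (Steiner and Gerlach 2000).

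We classify the convex models, with no assumption of linearity or smoothness. The two classical theories become the two extreme cases of one theorem. It also follows that if least squares is asymptotically as good as maximum likelihood for one nonquadratic criterion of our class, then it is exactly optimal for every convex $\Phi$ and all data in the parameter domain.

The closest structural result comes from noncommutative geometry. Besnard (2015) classified the *isocones* of finite-dimensional complex $C^*$-algebras. These are closed convex cones with nonempty interior that are assumed to be stable under *all* nondecreasing functions. The constraints (a) and (c) of Section 3 are the ones in his classification. Our hypothesis concerns a single likelihood, our sets need not be cones, and the algebra is not given in advance. The proof does not use his theorem. It starts from the invariance criterion of Kruskal (1968) and then uses the curvature of the boundary.

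## 2. NOTATION AND PRELIMINARY FACTS

Let $V$ be the space of real symmetric block diagonal matrices $x=\mathrm{diag}(x^{(1)},\dots,x^{(n)})$ with blocks of given orders. For weights $w_k>0$ put

$$\tau(x)=\sum_k w_k\,\mathrm{tr}\,x^{(k)},\qquad (x,y)=\tau(xy),\qquad \|x\|^2=(x,x).$$

Blocks of order one give $R^n$ with the usual weighted inner product. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

Let $J$ be an open interval, and let $\Omega$ be the set of $x\in V$ whose eigenvalues lie in $J$. A function on $J$ acts on $x\in\Omega$ through the eigenvalues. Throughout, $\Phi$ is three times continuously differentiable on $J$, $\phi=\Phi'$, and $\phi'>0$. The criterion for data $g$ is

$$\ell_\Phi(g,x)=\tau(\Phi(x))+(g-x,\phi(x)). \tag{2.1}$$

For scalar blocks, (2.1) is, up to a constant, the log likelihood of the means in a natural exponential family with variance function $1/\phi'$. Here $g$ holds the sample means and $w$ the sample sizes. For $\Phi(s)=-\log s$ and arbitrary blocks, it is the Wishart log likelihood, with $w_k$ half the degrees of freedom.

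Let $x=\sum\lambda_aq_a$, with distinct eigenvalues $\lambda_a$ and spectral projections $q_a$. The derivative of $x\mapsto\phi(x)$ is

$$H_xy=\sum_{a,b}\phi[\lambda_a,\lambda_b]\,q_ayq_b,\qquad \phi[s,t]=\int_0^1\phi'(us+(1-u)t)\,du \tag{2.2}$$

(Bhatia 1997, Section V.3). The operator $H_x$ is self-adjoint, positive definite, and continuous in $x$. The gradient of (2.1) in $x$ is $H_x(g-x)$.

A *model* is a nonempty convex set $M\subset\Omega$ that is closed relative to $\Omega$. The least squares estimate $Pg$ is the point of $\bar M$ nearest to $g$. For $x\in M$, the normal cone is

$$N_x=\{\nu:(\nu,y-x)\le0\text{ for all }y\in M\},$$

and the tangent cone $T_x$ is the closed cone generated by $M-x$.

Let $Z$ be normal in $V$ with mean zero and covariance operator $H_x^{-1}$. Let $Z_{LS}$ and $Z_{ML}$ be its projections onto $T_x$ for the inner products $(\cdot,\cdot)$ and $(\cdot,H_x\cdot)$, respectively. We define

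$$R_{LS}(x)=\mathbb E\|Z_{LS}\|^2,\qquad R_{ML}(x)=\mathbb E\|Z_{ML}\|^2. \tag{2.3}$$

In the families above, these are the mean squared errors of the limit laws of the two estimates as the sample sizes grow in proportion (Chernoff 1954; Geyer 1994). Both are measured in the norm that least squares itself uses.

A *Jordan algebra* is a subspace $L\subset V$ closed under squaring. We need the following facts (Faraut and Korányi 1994, Chapters III–V).

1. $L$ has a unit $e$, which is a projection matrix. It is the orthogonal sum of simple ideals $L_1,\dots,L_m$, whose units $e_i$ satisfy $e_ie_j=0$ for $i\ne j$.

2. Each $x_i\in L_i$ can be written $\sum_a\lambda_ac_a$. Here the $c_a$ form a *frame*: they are mutually orthogonal projections, minimal in $L_i$, with sum $e_i$. Their number is the *rank* of $L_i$, and $\tau(c_a)$ depends only on $i$. We put $\hat c_a=c_a/\tau(c_a)$, and we write $\lambda_{\max}(x_i)$ and $\lambda_{\min}(x_i)$ for the extreme $\lambda_a$.

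3. Given a frame in each ideal, $L$ is the orthogonal sum of the lines $L_{aa}=Rc_a$ and the spaces $L_{ab}=\{y\in L:y=c_ayc_b+c_byc_a\}$, for $a\ne b$ in the same ideal. All these spaces are nonzero.

4. The identity component $G$ of the automorphism group of $L$ acts by isometries, independently on the ideals, and transitively on the ordered frames of each ideal. If $L_i$ has rank two, $G$ acts on $L_i\cap e_i^\perp$ as the full rotation group.

We call the component of $x_i$ orthogonal to $e_i$ its *traceless part*. In rank two it equals $\frac12(\lambda_1-\lambda_2)(c_1-c_2)$.

## 3. THE GENERAL RESULT

Let $L$ be a Jordan algebra, possibly $\{0\}$, and let $z\in V$ satisfy $ze=0$. Write the points of $z+L$ as $x=z+x_1+\dots+x_m$. We call a model *ordered* if, for some such $L$ and $z$, it consists of the points of $\Omega\cap(z+L)$ that satisfy a list of constraints of the following kinds. The list may be empty or infinite.

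(a) $\lambda_{\max}(x_i)\le\lambda_{\min}(x_j)$, where $i\ne j$.

(b) $\lambda_{\min}(x_i)\ge\alpha$ or $\lambda_{\max}(x_i)\le\beta$, where $\alpha,\beta\in J$.

(c) $(u,x_i)\le0$, where $L_i$ has rank two, $u\in L_i$, and $(u,e_i)=0$.

Only the sharpest bounds (b) for each ideal need be kept. The constraints (c) say that the traceless part of $x_i$ lies in a closed convex cone $C_i$, which can be arbitrary.

For an ordered model, consider the following procedure.

1. Compute $y=\Pi_Lg=y_1+\dots+y_m$.

2. In each ideal of rank two, replace the traceless part $v_i$ of $y_i$ by its projection $v_i^*$ onto $C_i$. Call the result $y^*$, and write $y^*=\sum\gamma_ac_a$, using one frame from each ideal.

3. Minimize $\sum\tau(c_a)(\gamma_a-\xi_a)^2$ subject to the bounds (b) on the $\xi_a$, and to $\xi_a\le\xi_b$ whenever $c_a\in L_i$, $c_b\in L_j$, and (a) is imposed on $(i,j)$. With $\xi^*$ the solution, set $x^*=z+\sum\xi_a^*c_a$.

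Step 3 is an ordinary isotonic regression with bounds.

**Theorem 3.1.** Let $M$ be ordered and $g\in\Omega$. Then $x^*\in M$, and

$$(g-x^*,\ \psi(x)-\psi(x^*))\le0 \tag{3.1}$$

for every $x\in M$ and every nondecreasing $\psi$ on $J$. Consequently $x^*=Pg$, and $x^*$ maximizes $\ell_\Psi(g,\cdot)$ over $M$ for every differentiable convex $\Psi$ on $J$. The maximizer is unique if $\Psi$ is strictly convex.

The maximum is global, although the criterion is in general not concave in $x$. Our main result is that there are no other examples.

**Theorem 3.2.** Suppose that $\phi''$ does not vanish on $J$. For a model $M$, the following statements are equivalent.

(i) $R_{LS}(x)\le R_{ML}(x)$ for every $x\in M$.

(ii) Whenever $g$ and $Pg$ lie in $\Omega$, $Pg$ maximizes $\ell_\Phi(g,\cdot)$ over $M$.

(iii) For every $g\in\Omega$, $Pg$ lies in $M$ and maximizes $\ell_\Psi(g,\cdot)$ over $M$ for every differentiable convex $\Psi$ on $J$.

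(iv) $M$ is ordered.

The hypothesis holds for the Poisson, gamma, negative binomial, inverse Gaussian, and Wishart families. It cannot simply be dropped, since for quadratic $\Phi$ every model satisfies (ii). It fails for the binomial family, where $\phi'(s)=1/\{s(1-s)\}$. For cones, however, it can be replaced by a condition that the binomial family does satisfy:

$$\text{for distinct }s,s'\in J,\text{ there are }t\text{ arbitrarily near }1\text{ with }\phi'(ts)\ne\phi'(ts'). \tag{3.2}$$

**Theorem 3.3.** Suppose that $J\subset(0,\infty)$ and that (3.2) holds. Let $K$ be a closed convex cone with $M=K\cap\Omega$ nonempty. Then (i)–(iv) are equivalent. When they hold, $M$ can be represented with $e=I$, $z=0$, and no constraints (b). If in addition $\phi(M)\subset K$, they are also equivalent to

(v) Whenever $g$ and $Pg$ lie in $\Omega$, $Pg$ maximizes $\ell_\Phi(g,x)$ over $\{x\in\Omega:\phi(x)\in K\}$.

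Statement (ii) is the conclusion of Dykstra's (3.9). Statement (v), in which the cone restricts the natural parameter, is the conclusion of his (3.10), written for the conjugate function. The proofs are in the Appendix.

## 4. EXAMPLES AND APPLICATIONS

### 4.1 Scalar Means

A Jordan algebra in $R^n$ is spanned by the indicators of disjoint sets of coordinates. The ordered models are therefore those given by inequalities $x_i\le x_j$, $x_i\ge\alpha$, and $x_i\le\beta$. Thus Theorems 3.2 and 3.3 contain a converse to the theorems of Brunk and of Barlow and Brunk. In particular, for Poisson or binomial means, the only cones that work are those whose intersection with $\Omega$ is defined by order restrictions.

For a failure, take three equally spaced points, unit weights, and the concave cone $x_1-2x_2+x_3\le0$. The logarithm of a positive concave sequence is concave, so $\phi(M)\subset K$ for the Poisson family. The data $g=(3,2,7)$ have projection $(2,4,6)$. At that point the derivative of the log likelihood in the feasible direction $(1,1,1)$ is

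$$\tfrac32+\tfrac24+\tfrac76-3=\tfrac16>0.$$

Hence the projection is not the maximum likelihood estimate.

For binomial parameters the restriction to cones matters. The model $p_1+p_2\le1$ is not ordered. It nevertheless satisfies (ii), because exchanging successes and failures in the second sample turns it into an order restriction.

### 4.2 One Covariance Matrix

Let $M$ be a model for one $p\times p$ Wishart mean $\Sigma$, and suppose that $M$ has nonempty interior. Then $L=V$ is simple of rank $p$. If $p\ge3$, the only ordered models are

$$\alpha I\preceq\Sigma\preceq\beta I,$$

where either bound may be absent. So least squares has strictly larger asymptotic risk at some point under a sign restriction on a covariance, a bound on the trace, or a bound $\kappa>1$ on the condition number.

The case $p=2$ is exceptional. There one may also require $(\sigma_{11}-\sigma_{22},\,\sigma_{12})$ to lie in any closed convex cone in the plane. This covers a sign restriction on the correlation, an ordering of the variances, and confinement of the major axis to a sector of angle at most $90^\circ$.

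### 4.3 Several Covariance Matrices

Take two bivariate samples with equal degrees of freedom. Require both correlations to be nonnegative, and require $\lambda_{\max}(\Sigma_1)\le\lambda_{\min}(\Sigma_2)$. Suppose that the sample covariance matrices are

$$\begin{pmatrix}5&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}5&2\\2&5\end{pmatrix}.$$

Step 2 replaces $-1$ by $0$, leaving eigenvalues $(5,1)$ and $(7,3)$. Step 3 pools $5$ with $3$. The maximum likelihood estimates are

$$\begin{pmatrix}4&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}5.5&1.5\\1.5&5.5\end{pmatrix}.$$

The Löwner restriction $\Sigma_1\preceq\Sigma_2$, for which Calvin and Dykstra (1991a,b) studied both kinds of estimate, is not ordered when $p\ge2$. To see this, let the kernel of $\Sigma_2-\Sigma_1$ be spanned by a vector $u$. The normal is then $\nu=\mathrm{diag}(uu'/w_1,-uu'/w_2)$, and the first block of $H_x\nu$ is $\Sigma_1^{-1}uu'\Sigma_1^{-1}/w_1$. This violates the necessary condition (A.1) below unless $u$ is an eigenvector of $\Sigma_1$.

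### 4.4 Termination of the Algorithm

Suppose that $z=0$ and that there are no constraints (b). Let $K_1=L$, and let $K_2$ and $K_3$ be the cones in $L$ defined by (c) and by (a), respectively. Theorem 3.1, applied to each cone with $J=R$, shows that the first three projections of Dykstra's algorithm are $y$, $y^*$, and $x^*$. Under the hypotheses of Theorem 3.3, therefore, every cone whose projection is the maximum likelihood estimate agrees on $\Omega$ with one for which a single cycle suffices.

## APPENDIX

Let $L$ denote the subspace parallel to the affine hull of $M$. Let $B$ be the part of the relative boundary of $M$ that lies in $\Omega$. "Almost every" refers to surface measure on $B$. We use three standard facts.

(F1) At almost every $x\in B$ there is a unique unit outer normal $\nu(x)\in L$, and the normal is differentiable at $x$. Its derivative $S$ is a symmetric nonnegative definite operator on the tangent space $L\cap\nu(x)^\perp$. This is Alexandrov's theorem (Rockafellar and Wets 1998, Theorem 13.51).

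(F2) Fix a subset of these points that has full measure in $B$. Every element of $N_x\cap L$, for $x\in B$, is a nonnegative combination of limits of $\nu(x_k)$, where $x_k\to x$ within the subset (Rockafellar 1970, Theorems 25.5 and 25.6).

(F3) Almost every point of a measurable set $A\subset B$ is a density point of $A$. At such a point, if (F1) holds, an identity on $A$ between differentiable quantities may be differentiated in every tangent direction.

The condition that connects the statistics with the geometry is

$$H_xN_x\subset N_x\quad\text{for all }x\in M. \tag{A.1}$$

**Lemma A.1.** Statement (ii) implies (i), and (i) implies (A.1). No assumption on $\phi''$ is needed.

*Proof.* Assume (ii). Fix $x\in M$ and $Z\in V$, and put $g_t=x+tZ$ and $x_t=Pg_t$. Both lie in $\Omega$ for small $t>0$. The vector $(x_t-x)/t$ is the projection of $Z$ onto $(\bar M-x)/t$. As $t\downarrow0$ these sets increase to a dense subset of $T_x$, so $(x_t-x)/t\to Z_{LS}$.

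By (ii), $(H_{x_t}(g_t-x_t),y-x_t)\le0$ for $y\in M$. Take $y=x+tu$, with $u$ in the cone generated by $M-x$, and divide by $t^2$. In the limit,

$$(H_x(Z-Z_{LS}),\,u-Z_{LS})\le0.$$

Thus $Z_{LS}=Z_{ML}$, and (i) follows.

Now assume (i), and let $Z$ be as in (2.3). For a subspace $E$, let $Q_E$ be the projection onto $E$ for $(\cdot,H_x\cdot)$. The vectors $Q_EZ$ and $Z-Q_EZ$ are independent, whence

$$\mathbb E\|\Pi_EZ\|^2=\mathbb E\|Q_EZ\|^2+\mathbb E\|(\Pi_E-Q_E)Z\|^2. \tag{A.2}$$

The last term vanishes only if $H_xE=E$. At relative interior points $T_x=L$, so $H_xL=L$ there, and by continuity on all of $M$.

At a point of $B$ with a unique normal $\nu$, we have $T_x=\{y\in L:(\nu,y)\le0\}$. Put $E=L\cap\nu^\perp$. In either inner product, the projection onto $T_x$ equals the projection onto $L$ on one half-space of values of $Z$, and the projection onto $E$ on the opposite half-space. Since $Z$ is symmetric, each risk is the average of the corresponding risks for $L$ and $E$. By (i) and (A.2), $H_xE=E$, so $\nu$ is an eigenvector of $H_x$.

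By (F2) and continuity, every $N_x$ is the sum of $L^\perp$ and a cone generated by eigenvectors of $H_x$. This gives (A.1). ∎

In the next three lemmas we assume (A.1) and that $\phi''$ does not vanish. Both partial derivatives of $\phi[s,t]$ then have the strict sign of $\phi''$.

We shall need the usual perturbation formulas. Suppose that the multiplicities of the eigenvalues of $x+ty$ are constant near $t=0$, and put $y_{ab}=q_ayq_b+q_byq_a$ for $a\ne b$. Differentiating $xq_a=\lambda_aq_a$ gives

$$q_ayq_a=\lambda_a'q_a,\qquad q_a'=\sum_{b\ne a}\frac{y_{ab}}{\lambda_a-\lambda_b},\qquad \tau(q_a)\lambda_a''=\sum_{b\ne a}\frac{\|y_{ab}\|^2}{\lambda_a-\lambda_b}. \tag{A.3}$$

In particular, $\tau(q_a)\lambda_a'=(y,q_a)$.

**Lemma A.2.** $L$ is a Jordan algebra, and the affine hull of $M$ is $z+L$ with $ze=0$.

*Proof.* At relative interior points $N_x=L^\perp$, so $H_x$ commutes with $\Pi_L$. Consider the following three counts:

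- the number of distinct eigenvalues;
- the number of distinct values $\phi[\lambda_a,\lambda_b]$;
- the number of indices $a$ with $\Pi_Lq_a\ne0$.

Each is lower semicontinuous on an open set where the preceding ones are constant. Maximizing them in turn, we find a connected open subset $U$ of the relative interior of $M$ with three properties. The multiplicities are constant on $U$. So is the pattern of equalities among the $\phi[\lambda_a,\lambda_b]$. So is the set of $a$ with $\Pi_Lq_a\ne0$.

Call these indices *free* and the others *fixed*. A fixed eigenvalue is constant on $U$.

Let $x\in U$, let $a$ be free, and put $y=\Pi_Lq_a$. Then $H_xy=\phi'(\lambda_a)y$. Since $\phi'$ is one-to-one, $(y,q_b)=0$ for $b\ne a$, whereas $(y,q_a)>0$. Thus $\lambda_a$ is the only eigenvalue with nonzero derivative in the direction $y$.

Suppose that $\phi[\lambda_a,\lambda_b]=\phi[\lambda_c,\lambda_d]$ with $\{c,d\}\ne\{a,b\}$. Strict monotonicity excludes $a\in\{c,d\}$. The equality holds throughout $U$, but in the direction $y$ only its left side has nonzero derivative. This is impossible.

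By (2.2), it follows that for free $a$ and any $b$, the space $\{q_ahq_b+q_bhq_a:h\in V\}$ is a full eigenspace of $H_x$ unless it is zero. Hence $L$ contains the component in this space of each of its elements. Taking $b=a$, we also get $y=q_ayq_a=\lambda_a'q_a$. Thus $q_a\in L$ for every free $a$.

Next let $y\in L$ be arbitrary and let $a$ be fixed. Then $q_ayq_a=0$. If $b$ is free, then $y_{ab}\in L$, and the last formula of (A.3), applied in the direction $y_{ab}$, shows that $y_{ab}=0$. Suppose that $q_ay\ne0$ for some fixed $a$, and choose such an $a$ with $\lambda_a$ largest. Every nonzero term in the formula for $\lambda_a''$ is then positive, and there is at least one. This contradicts the constancy of $\lambda_a$. So $q_aL=0$ for all fixed $a$.

The fixed projections are therefore constant on $U$. Put

$$z=\sum_{a\text{ fixed}}\lambda_aq_a,\qquad e=\sum_{a\text{ free}}q_a.$$

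Then $e\in L$ is a unit for $L$, and $ze=0$. For $x\in U$, both $x-z$ and $(x-z)^2$ are combinations of free projections, so they lie in $L$. The polynomial map $y\mapsto\Pi_{L^\perp}(y^2)$ thus vanishes on an open subset of $L$, and hence on $L$. ∎

We now suppress $z$, regarding $M$ as a subset of $L$ with nonempty interior and $\Omega$ as the elements of $L$ with eigenvalues in $J$. The case $L=\{0\}$ is trivial. Write $x=\sum\lambda_ac_a$, with the eigenvalues in decreasing order within each ideal.

Call $x$ *regular* if the eigenvalues within each ideal are distinct. At regular points (A.3) applies within each ideal, with $c_a$ in place of $q_a$, and the gradient of $\lambda_a$ is $\hat c_a$. The elements with a given pattern of multiplicities form a manifold. A tie $\lambda_a=\lambda_b$ within an ideal removes from its tangent space both $c_a-c_b$ and $L_{ab}$. The nonregular elements thus have codimension at least two, and almost every point of $B$ is regular.

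**Lemma A.3.** At almost every $x\in B$, the normal $\nu(x)$ is a positive multiple of one of the following.

(a′) $\hat c_a-\hat c_b$, where $\lambda_a=\lambda_{\max}(x_i)=\lambda_{\min}(x_j)=\lambda_b$, $c_a\in L_i$, $c_b\in L_j$, and $i\ne j$.

(b′) $\hat c_a$ with $\lambda_a$ largest in its ideal, or $-\hat c_a$ with $\lambda_a$ smallest in its ideal.

(c′) An element of $L_{ab}$, $a\ne b$, in an ideal of rank two.

*Proof.* By (A.1), $\nu=\nu(x)$ is an eigenvector of $H_x$. That operator acts on $L_{ab}$ as multiplication by $\phi[\lambda_a,\lambda_b]$. For two different index sets $\{a,b\}$ and $\{c,d\}$, consider

$$f=\phi[\lambda_a,\lambda_b]-\phi[\lambda_c,\lambda_d].$$

Its gradient lies in the span of the frames. It is nonzero, because some index belongs to just one of the two sets. By (F3), $\nu$ is parallel to this gradient at almost every point of $B\cap\{f=0\}$. If no such $f$ vanishes at $x$, then $\nu$ lies in a single space $L_{ab}$.

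So, almost everywhere, either $\nu\in L_{ab}$ with $a\ne b$, or $\nu=\sum\nu_ac_a$. In the second case, suppose that two coefficients $\nu_a,\nu_b$ are nonzero. Then $\phi'(\lambda_a)=\phi'(\lambda_b)$, so $\lambda_a=\lambda_b$, and the two indices belong to different ideals. Applying (F3) to $\lambda_a-\lambda_b$ shows that $\nu$ is parallel to $\hat c_a-\hat c_b$ at almost every such point.

Thus $B$ is covered, up to a null set, by finitely many measurable sets of three types. On each, with fixed indices and a fixed constant $\kappa>0$, we have

$$\nu=\kappa(\hat c_a-\hat c_b),\qquad\text{or}\qquad \nu=\pm\kappa\hat c_a,\qquad\text{or}\qquad \nu\in L_{ab}.$$

Let $x$ be a density point of one of these sets at which (F1) holds.

Suppose first that $\nu=\kappa(\hat c_a-\hat c_b)$ or $\nu=\kappa\hat c_a$. Let $l\ne a$ belong to the ideal of $a$, and take $0\ne y\in L_{al}$. This direction is tangent, and (A.3) gives

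$$0\le(Sy,y)=\frac{\kappa\|y\|^2}{\tau(c_a)(\lambda_a-\lambda_l)}.$$

So $\lambda_a$ is the largest eigenvalue in its ideal. In the same way, an index that enters with a minus sign belongs to the smallest eigenvalue in its ideal.

Suppose finally that $\nu\in L_{ab}$ with $a\ne b$, and that the ideal has a third index $l$. The matrix identity $c_l\nu=0$ holds on the set in question. Differentiating it in a tangent direction $0\ne y\in L_{bl}$ gives

$$c_l\,(Sy)=\frac{y\nu}{\lambda_b-\lambda_l},\qquad\text{where}\quad y\nu=c_l\,y\,c_b\,\nu\,c_a. \tag{A.4}$$

Multiplying on the right by $c_b$, we get $c_l(Sy)c_b=0$, and so $(Sy,y)=0$. Since $S$ is symmetric and nonnegative definite, $Sy=0$. Then (A.4) gives $y\nu=0$.

On the other hand, $y^2\in L$, so $y^2=\kappa_1c_b+\kappa_2c_l$, and $\kappa_1>0$ because $yc_b\ne0$. Therefore $y^2\nu=\kappa_1c_b\nu\ne0$. This contradiction shows that the ideal has rank two. ∎

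**Lemma A.4.** $M$ is ordered.

*Proof.* Call a point of $B$ *good* if it is regular, has a unique normal, and satisfies the conclusion of Lemma A.3. At a good point of type (c′) we have $(\nu,x)=0=(\nu,e_i)$, so the supporting half-space is a constraint (c). Let $K_i\subset L_i$ be the intersection of all such half-spaces belonging to the ideal $L_i$, with $K_i=L_i$ if there are none. Put

$$O=\{x\in\Omega:x_i\in\mathrm{int}\,K_i\text{ for all }i\}.$$

This open set contains the interior of $M$, and it contains no good point of type (c′).

Let $D$ belong to the Lie algebra of $G$. The eigenvalues are invariant under $G$, so $(\hat c_a,Dx)=0$ at regular points. Hence $(\nu(x),Dx)=0$ at all good points in $O$. By (F2),

$$(\nu,Dx)=0\quad\text{for all }x\in B\cap O,\ \nu\in N_x\cap L. \tag{A.5}$$

Fix a good point $x$ and an interior point $y$ of $M$. Let

$$\tilde y=\sum_a\lambda_a(y)\,c_a(x),$$

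which has the eigenvalues of $y$ and the frames of $x$. We claim that $\tilde y\in M$.

There is a smooth path $k(t)$ in $G$, starting at the identity, such that $y(t)=k(t)y$ satisfies $y(1)=\tilde y$ and $y(t)\in O$ for $t<1$. In an ideal with $K_i=L_i$, any path carrying the frame of $y$ to that of $x$ will do. Otherwise $K_i=Re_i+C_i$, where $C_i$ is a convex cone that is not the whole traceless subspace. The traceless part of $y_i$ is interior to $C_i$, and that of $x_i$ is a nonzero element of $C_i$. Neither is zero and they are not opposite in direction. So we may rotate the first toward the second along the shorter arc, which stays in the interior of $C_i$ for $t<1$.

We now use the flow invariance argument of Brezis (1970). Put $\rho(t)=\|y(t)-Py(t)\|^2$, and write $y'(t)=D(t)y(t)$. Suppose that $\rho(t_0)=0$ for some $t_0<1$. Near $t_0$ we have $Py(t)\in O$, and

$$\tfrac12\rho'=(y-Py,\,D(y-Py))+(y-Py,\,D\,Py)=0,$$

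because $D$ is skew and (A.5) holds. The zero set of $\rho$ is therefore open and closed in $[0,1)$. Hence $\rho(1)=0$, which proves the claim.

Consequently $(\nu(x),\tilde y-x)\le0$. If $x$ has type (a′), this says that $\lambda_{\max}(y_i)\le\lambda_{\min}(y_j)$. If $x$ has type (b′), it says that $\lambda_{\max}(y_i)\le\lambda_a(x)$ or that $\lambda_{\min}(y_i)\ge\lambda_a(x)$. By continuity these inequalities hold on all of $M$. Each implies the supporting inequality at $x$, since

$$\lambda_{\min}(y_i)\le(\hat c_a,y)\le\lambda_{\max}(y_i)\qquad(c_a\in L_i,\ y\in L). \tag{A.6}$$

We have thus attached to each good point a constraint (a), (b), or (c) that holds on $M$ and implies the supporting inequality at that point.

It remains to show that these constraints exclude every $y\in\Omega\setminus M$. The segment from an interior point of $M$ to $y$ meets $B$ at a point $x$, and every nonzero normal $\nu\in L$ there has $(\nu,y-x)>0$. By (F2), $(\nu(x_k),y-x_k)>0$ for some good point $x_k$. So $y$ violates the constraint attached to $x_k$. ∎

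*Proof of Theorem 3.1.* Here $L$ and $z$ are those in the given representation of $M$. The eigenvalues of $y=\Pi_Lg$ have the form $(g,\hat c)$ for a projection $c\in L$, so they lie in $J$. Step 2 does not lengthen the traceless parts, so the $\gamma_a$ also lie in $J$.

The problem in Step 3 is feasible because $M$ is nonempty. Truncation to the smallest interval containing the $\gamma_a$ and the bounds preserves feasibility and does not increase the sum of squares. Hence every $\xi_a^*$ lies in $J$.

Within an ideal, the weights are equal and the constraints are symmetric in the indices. By uniqueness of the minimizer, $\gamma_a\ge\gamma_b$ implies $\xi_a^*\ge\xi_b^*$ within an ideal. In rank two, the traceless part of $x_i^*$ is therefore a nonnegative multiple of $v_i^*$. It follows that $x^*\in M$.

Let $x\in M$ and $h=\psi(x)-\psi(x^*)$. Then $h\in L$, and

$$(g-x^*,h)=\sum_i(v_i-v_i^*,h)+\Big(\sum_a(\gamma_a-\xi_a^*)c_a,\ h\Big), \tag{A.7}$$

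where the first sum is over the ideals of rank two. In such an ideal, the traceless part of $\psi(x_i)$ is a nonnegative multiple of that of $x_i$, so it lies in $C_i$. The traceless part of $\psi(x_i^*)$ is a multiple of $v_i^*$. Since $v_i^*$ is the projection of $v_i$ onto $C_i$, each term of the first sum is nonpositive.

By the Kuhn–Tucker conditions for Step 3, $\sum(\gamma_a-\xi_a^*)c_a$ is a nonnegative combination of vectors of three kinds:

- $\hat c_a-\hat c_b$, for active order constraints;
- $\hat c_a$, for active upper bounds;
- $-\hat c_a$, for active lower bounds.

For the first kind $\xi_a^*=\xi_b^*$, and (A.6) gives

$$(\hat c_a-\hat c_b,h)=(\hat c_a-\hat c_b,\psi(x))\le\psi(\lambda_{\max}(x_i))-\psi(\lambda_{\min}(x_j))\le0.$$

For an upper bound, $(\hat c_a,h)\le\psi(\lambda_{\max}(x_i))-\psi(\beta)\le0$. Lower bounds are treated in the same way. This proves (3.1).

The choice $\psi(s)=s$ shows that $x^*=Pg$. With $\psi=\Psi'$ we have the identity

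$$\ell_\Psi(g,x^*)-\ell_\Psi(g,x)=\big\{\tau(\Psi(x^*))-\tau(\Psi(x))-(x^*-x,\psi(x))\big\}+(g-x^*,\psi(x^*)-\psi(x)).$$

The last term is nonnegative by (3.1). The term in braces is nonnegative because $\tau(\Psi(\cdot))$ is convex with gradient $\psi(\cdot)$. It is positive for $x\ne x^*$ when $\Psi$ is strictly convex. ∎

*Proof of Theorem 3.2.* Theorem 3.1 shows that (iv) implies (iii), and (iii) contains (ii). By Lemma A.1, (ii) implies (i), and (i) implies (A.1). Lemmas A.2–A.4 then give (iv). ∎

*Proof of Theorem 3.3.* The implications from (iv) through (iii), (ii), and (i) to (A.1) did not use $\phi''$. We show that (A.1) implies

$$(\nu,f(x))=0\quad\text{for all }x\in M,\ \nu\in N_x,\text{ and continuous }f\text{ on }J, \tag{A.8}$$

and that (A.8) implies (iv).

Let $K^*=\{\nu:(\nu,y)\le0\text{ for all }y\in K\}$. Then $N_x=K^*\cap x^\perp$, so $N_{tx}=N_x$ for $t$ near $1$. By (A.1), $H_{tx}$ preserves $N_x$. Also $H_{tx}f(x)=\phi'(tx)f(x)$. Self-adjointness therefore gives

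$$(\nu,\ x\,\phi'(t_1x)\cdots\phi'(t_kx))=0$$

for all $k\ge0$ and all $t_j$ near $1$. By (3.2), the functions $\phi'(t\,\cdot)$ separate the eigenvalues of $x$, so their products span all functions on the spectrum. Since no eigenvalue is zero, (A.8) follows.

Assume (A.8). Let $\alpha=\inf J$, and for $t\ge0$ put

$$h_t(s)=\alpha+\frac{s-\alpha}{1+t(s-\alpha)},\qquad f(s)=-(s-\alpha)^2.$$

Then $h_t$ maps $J$ into $J$. For $y\in M$, the path $y(t)=h_t(y)$ satisfies $y'=f(y)$. Define $\rho$ as in Lemma A.4. Near any zero of $\rho$ we have $Py(t)\in M$, and (A.8) gives

$$\rho'=2(y-Py,\ f(y)-f(Py))\le C\rho$$

for some constant $C$. By Gronwall's inequality, $\rho$ vanishes for all $t\ge0$. Thus $\psi=h_1$ maps $M$ into $M$.

For $x\in M$ and $\nu\in N_x$, the function $y\mapsto(\nu,\psi(y))$ is therefore nonpositive on $M$. It vanishes at $x$ by (A.8), so its gradient at $x$ lies in $N_x$. This is (A.1) with $\psi$ in place of $\phi$. Since $\psi'>0$ and $\psi''<0$, Lemmas A.2–A.4 show that $M$ is ordered.

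Taking $f\equiv1$ in (A.8), we see that every normal is orthogonal to $I$. Hence $I\in L$, $z=0$, and type (b′) does not occur.

Finally suppose that $\phi(M)\subset K$. As a function of $\theta=\phi(x)$, the criterion $\ell_\Phi(g,x)$ is concave on the open convex set $\phi(\Omega)$, with gradient $g-x$. For a given $x\in M$, the residuals $g-x$ with $g\in\Omega$ and $Pg=x$ lie in $N_x$ and include all its sufficiently small elements. So (v) holds if and only if

$$(\nu,\phi(x))=0\quad\text{for all }x\in M,\ \nu\in N_x. \tag{A.9}$$

If (iv) holds, then so does (A.8), and hence (A.9).

Conversely, assume (A.9), and fix $x\in M$ and $\nu\in N_x$. Put $F=K\cap\nu^\perp$, and let $E$ be the span of $F$. By (A.9), $\phi$ maps $F\cap\Omega$ into $F$. Differentiating, we get $H_yE\subset E$ for every $y\in\Omega$ in the relative interior of $F$. The same holds for $ty$ with $t$ near $1$. Since $y\in E$, the product argument above gives $f(y)\in E$ for all $f$. Letting $y\to x$ yields (A.8), and therefore (iv). ∎
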